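# Coarse-graining errors at a critical point: field mixing without pressure mixing in weakly asymmetric planar lattice gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nearest-neighbour gas on the square lattice, with an additional many-body interaction that has finite range and the symmetry of the square. No particle-hole symmetry is assumed. Fix δ > 0. If the additional interaction is weak enough, we prove that the pressure near the critical point is an analytic function plus the pressure of the pair model at analytically related parameters. The error is O(ξ^{-4+δ}), where ξ is the Ising correlation scale, and a corresponding result holds in periodic boxes. Hence these fluids obey the revised scaling of Rehr and Mermin: the pressure does not mix into the scaling fields. At distance τ below the critical temperature, condensation occurs within τ^{23/8} of an analytic curve. The diameter, measured across this window, has no τ^{1/4} term and generically has a τ log τ term. We do not resolve the interior of the window. We also prove the Bruce–Wilding finite-size scaling form, with rates.

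## I. Introduction

A coarse-grained (CG) model with pair interactions omits the many-body forces of the fine-grained (FG) system. Kobayashi *et al.* [1] corrected this error numerically for the Asakura–Oosawa (AO) mixture. They located its critical point by matching the distribution of particle number to the Ising form. They neglected field mixing, and noted that the procedure has an error that decays as a power of the system size. Behind this lies a general question. Near a critical point, how accurately can many-body forces be absorbed into the parameters of a pair model?

There are two competing answers. In *revised scaling* [2], the Ising field and temperature are analytic functions of the temperature and chemical potential of the fluid. This is the basis of the Bruce–Wilding method [3]. In *complete scaling* [4], they also depend on the pressure. In two dimensions, at distance τ below the critical temperature, pressure mixing has three signatures:

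- a term τ² log τ in the chemical potential at coexistence, which is the Yang–Yang anomaly [5];
- a term τ^{1/4} in the coexistence diameter, which dominates the τ log τ of revised scaling;
- a correction of order L^{-1/8} to the critical distribution in a box of side L [6].

Models with a hidden symmetry follow revised scaling [7], and compressible cell gases show pressure mixing [8]. Simulations of a planar colloid-polymer mixture found τ log τ but no τ^{1/4} [9].

Rigorous universality results for non-integrable planar models cover perturbations that preserve spin-flip symmetry. Energy correlations were treated in [10], and spin correlations recently in [11]. The present question concerns systems without that symmetry. It also cannot be decided by a scaling limit, since the two theories predict the same limit and differ only in the corrections.

In this work we decide it for sufficiently weak, finite-range, square-symmetric perturbations of the square-lattice gas, including a lattice AO model. Revised scaling holds with relative error ξ^{-2+δ} (Theorem 3), where the permitted strength of the perturbation depends on δ and on its range. Pressure mixing would appear at relative order ξ^{-1/8}. The exponent 2 is the one predicted by conformal field theory [12].

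We use a renormalisation transformation that takes conditional expectations in the critical Ising measure. Transformations of this kind appear for even perturbations in the series [11,13]. We use polymer coordinates as in [14], and the nonlinear scaling fields of Wegner [15]. The main new step is an expansion of arbitrary bounded square-symmetric observables, including odd ones, up to scaling dimension 4. It shows that the terms with the dimension 17/8 of pressure mixing are exact lattice differences, which can be removed.

Sec. II describes the method and Sec. III the model. Sec. IV gives the results, and Sec. V proves the main error estimate. Sec. VI concludes. The expansion is proved in the appendices.

## II. The multi-level method

### A. Outline

The reference system is the Ising model at its critical coupling $J=\frac12\log(1+\sqrt2)$. We write $\langle\cdot\rangle$ for averages on $\mathbb Z^2$, and $\langle\cdot\rangle_L$ on the $L\times L$ torus. The translate of an observable $F$ by $x$ is $F_x$. Put
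$$\sigma=\sigma_0,\qquad \varepsilon=\tfrac12\sum_{y\sim0}\sigma_0\sigma_y-\sqrt2 ,$$
so that $\langle\varepsilon\rangle=0$. An observable is *symmetric* if it is invariant under the eight lattice symmetries that fix the origin.

Let $B_R=[-R,R]^2\cap\mathbb Z^2$. For $F$ supported in $B_R$, let $\mathsf E_RF$ be its conditional expectation given the spins outside $B_{R-1}$, and set
$$\|F\|_R=\max|\mathsf E_RF|.$$
This seminorm is non-increasing in $R$. Appendices A and C give
$$\|\sigma\|_R\asymp R^{-1/8},\qquad \|\varepsilon\|_R\le C/R. \tag{1}$$
For an integer step $m$, put $\nabla_i^2F=F_{me_i}+F_{-me_i}-2F$ and $\Delta=\nabla_1^2+\nabla_2^2$.

**Proposition 1.** *Fix a small $\eta>0$. Let $R$ be large, $R^\eta\le R/r\le R^{1/200}$ and $m=\lfloor R(r/R)^6\rfloor$. For every symmetric $F$ supported in $B_r$ there is*
$$O_F=p+h\sigma+t\varepsilon+\Delta(h_1\sigma+t_1\varepsilon),$$
*linear in $F$ and real for real $F$, such that*
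$$\|F-O_F\|_R\le R^\eta (r/R)^4\|F\|_\infty, \tag{2}$$
$$|p|+R^{-1/8}\Big(|h|+\frac{m^2}{R^2}|h_1|\Big)+R^{-1}\Big(|t|+\frac{m^2}{R^2}|t_1|\Big)\le C\|F\|_\infty. \tag{3}$$

The $\Delta$ term vanishes when summed over translations. A box of side $R$ contains about $(R/r)^2$ boxes of side $r$. So after three couplings have been adjusted, a perturbation contracts by almost $(r/R)^2$. We now turn this observation into an exact transformation.

### B. General properties of cluster weights

An *$r$-cluster* is a finite connected union of translates of $B_r$. (These are the polymers of [14]; we reserve that word for the AO model.) An *activity* $K$ assigns to each cluster $X$ a complex function $K(X)$ of the spins in $X$, covariantly under all lattice symmetries. Define
$$|K|_r=\sum_{X\ni0}e^{|X|/r^2}\|K(X)\|_\infty .$$
On a torus with $L\ge10r$, also define
$$\mathcal W_K=\sum_{\{X_i\}\text{ disjoint}}\prod_iK(X_i),\qquad \mathcal Z(K)=\langle \mathcal W_K\rangle_L .$$

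Fix a maximal $r$-separated set of sites. Every cluster that meets $X$ contains one of at most $C|X|/r^2$ of these sites. This has two standard consequences.

*Comparison.* If $|K|_r\le c$, the Kotecký–Preiss criterion [16] holds for each spin configuration. Hence $\log\mathcal W_K$ is analytic in $K$ and bounded by $C(L/r)^2|K|_r$. After reducing $c$, Cauchy's estimate gives
$$|\log\mathcal W_K-\log\mathcal W_{K'}|\le C(L/r)^2|K-K'|_r . \tag{4}$$
For real activities the weights are positive, so (4) also holds for $\log\mathcal Z$.

*Regrouping.* Suppose that $K(X)=\sum_YK(X,Y)$, where the $Y\supset X$ are $R$-clusters. Expand $\mathcal W_K$ and collect the $Y_i$ into overlapping groups. This gives $\mathcal W_K=\mathcal W_{K'}$, with
$$K'(Y)=\sum_XK(X,Y)+N(Y).$$
Here $N(Y)$ sums $\prod_iK(X_i,Y_i)$ over families of at least two pairs, in which the $X_i$ are disjoint and the $Y_i$ have a connected overlap graph and union $Y$. Put
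$$S=\sum_{Y\ni0}e^{2|Y|/R^2}\sum_X\|K(X,Y)\|_\infty .$$
Bound the sum over families by a sum over spanning trees. The spare factor $e^{|Y_i|/R^2}$ absorbs the choices of neighbours of $Y_i$, so families of $n$ pairs contribute at most $(CS)^n$. Thus
$$|N|_R\le CS^2\qquad\text{if }S\le c. \tag{5}$$

### C. One change of scale

For $u=(p,h,t)$, let $I_ru$ be the activity equal to $\mathsf E_r(p+h\sigma+t\varepsilon)$ on $B_r$, and to its translates on the translates of $B_r$. It is zero on other clusters. Set
$$|u|_r=r^2|p|+r^{15/8}|h|+r|t|.$$
By (1), $|I_ru|_r\le C|u|_r$.

**Proposition 2.** *Fix $0<a\le10^{-5}$ and $0<\eta<1/16$. Let $r$ be large, $R=\lceil r^{1+a}\rceil$ and $\lambda=R/r$. In the plane, and on each torus with $L\ge10R$, there are linear maps $\Pi,A$ and an analytic map $N$, defined for $|u|_r+|k|_r\le c\lambda^{-15}$, such that*
$$|\Pi k|_R\le C\lambda^2|k|_r,\qquad |Ak|_R\le\lambda^{-2+\eta/2}|k|_r,\qquad |N(u,k)|_R\le C\lambda^{30}(|u|_r+|k|_r)^2 . \tag{6}$$
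*On the torus,*
$$\mathcal Z(I_ru+k)=\mathcal Z\big(I_R(u+\Pi k)+Ak+N(u,k)\big). \tag{7}$$
*If a torus activity $k$ agrees with a planar one on clusters of diameter below $L/3$, then the two values of $\Pi k$ coincide, and the outputs agree on those clusters.*

*Proof.* Call $X$ small if its diameter is at most $r'=\lceil r\log^2r\rceil$. The observable
$$F=\sum_{X\ni0,\ X\text{ small}}k(X)/|X|$$
is symmetric and supported in $B_{r'}$, and $\|F\|_\infty\le r^{-2}|k|_r$. Apply Proposition 1 with radii $r',R$ and exponent $a\eta/8$. Let $\Pi k$ be the coefficients $(p,h,t)$ of $O_F$; its bound is (3). Put $G=\mathsf E_r(h_1\sigma+t_1\varepsilon)$. By (1) and (3), $\|G\|_\infty\le C\lambda^{13}\|F\|_\infty$.

Split $I_ru+k$ into pieces $K(X,Y)$ as follows.

1. Assign the value of $I_ru$ on $x+B_r$ to $Y=x+B_R$.
2. For small $X$ and each $x\in X$, assign $k(X)/|X|$ to $x+B_R$.
3. For other $X$, assign $k(X)$ to $X+B_R$.
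4. On $X=x+B_r$, add five pieces whose sum is zero. Assign $4G_x$ to $x+B_R$, and $-G_x$ to each of the four boxes $x\pm me_i+B_R$.

In case 3, connectedness gives $|X|/r^2\ge c\log^2r$ and $|Y|/R^2\le C+C|X|/(\lambda r^2)$. These pieces therefore contribute at most $CR^2e^{-c\log^2r}|k|_r$ to $S$. Altogether $S\le C\lambda^{15}(|u|_r+|k|_r)$, so (5) bounds $N$.

Cases 1, 2 and 4 give the linear term $(I_ru)(B_r)+F-\Delta G$ on $B_R$. Replace this term by its conditional expectation $\mathsf E_R$, and do the same on each translate. This preserves $\mathcal Z$, because all other factors in a product depend only on spins outside that box. The result is
$$\big(I_R(u+\Pi k)\big)(B_R)+\mathsf E_R(F-O_F).$$
Let $Ak$ consist of the last term and the linear terms from case 3. Its bound follows from (2). Finally, the output on $Y$ depends only on $u$, $F$ and the $k(X)$ with $X\subset Y$, which gives the last assertion. ∎

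## III. Lattice gas model system

### A. Fine-grained system

The occupation numbers are $n_x=(1+\sigma_x)/2$. Fix a range $r_*\ge1$ and a real symmetric observable $W$ supported in $B_{r_*}$. On the torus, define
$$\mathcal N=\sum_xn_x,\qquad E=-\sum_{\langle xy\rangle}n_xn_y+\sum_xW_x,\qquad \Xi_L(\beta,\mu)=\sum e^{\mu\mathcal N-\beta E}.$$
The chemical potential $\mu$ and the pressure $\psi=\lim L^{-2}\log\Xi_L$ are in units of $k_BT$. The density $\rho$ is either one-sided derivative of $\psi$ in $\mu$. We impose no sign condition on $W$.

A lattice AO mixture provides an example. Place colloids on the sites, and ideal polymers with fugacity $\beta$ on the edges and $\zeta\beta$ on the faces. A polymer is excluded when any adjacent site is occupied. Summing out the polymers and shifting $\mu$ gives the model above, with
$$W=-\frac\zeta4\sum_{\text{faces }f\ni0}\ \prod_{x\in f}(1-n_x).$$
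The solvable case $\zeta=0$ is of the type studied in [17]. For $\zeta>0$ there is a repulsive three-body interaction, as in [1].

### B. Coarse-grained model

The CG model is the nearest-neighbour gas. In Ising variables its partition function is
$$Z_L(h,t)=\sum\exp\Big[J\sum_{\langle xy\rangle}\sigma_x\sigma_y+\sum_x(h\sigma_x+t\varepsilon_x)\Big].$$
Let $\psi_0(h,t)$ be its pressure, and define $\xi=(|t|+|h|^{8/15})^{-1}$.

For small $t>0$ we use three exact results [18]. The spontaneous magnetisation and the energy satisfy
$$m_0(t)=c_0t^{1/8}+O(t^{9/8}),\qquad \partial_t\psi_0(0,t)=\tfrac8\pi t\log\tfrac1t+c_1t+O\big(t^2\log\tfrac1t\big), \tag{8}$$
with $c_0>0$, and the zero-field susceptibility of a pure phase is $O(t^{-7/4})$. The magnetisation is concave for $h>0$ [19], so
$$\psi_0(h,t)=\psi_0(0,t)+|h|m_0(t)+O(t^{-7/4}h^2). \tag{9}$$

## IV. Results

### A. Critical behaviour

**Theorem 3.** *For every $r_*$ and $0<\delta<1/8$ there is $w_*>0$ such that the following holds whenever $\|W\|_\infty<w_*$. There are a point $(\beta_c,\mu_c)$ and real-analytic functions $g,h,t$ of $(\beta,\mu)$ near it. The pair $(h,t)$ is a local coordinate system that vanishes at this point. Uniformly in a neighbourhood of the point, and in $L>2r_*$,*
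$$L^{-2}\log\Xi_L(\beta,\mu)=g+L^{-2}\log Z_L(h,t)+O\big(\min(L,\xi)^{-4+\delta}\big). \tag{10}$$
*In particular,*
$$\psi(\beta,\mu)=g+\psi_0(h,t)+O(\xi^{-4+\delta}). \tag{11}$$
*The critical point and the functions $g,h,t$ depend analytically on $W$. At $W=0$ one has $h=\mu/2+\beta$ and $t=\beta/4-J$.*

The singular part of $\psi_0$ has order $\xi^{-2}$, up to a logarithm. A pressure-mixing term would contribute at order $\xi^{-17/8}$, far above the error in (11).

The theorem is proved in Sec. V. Its hypotheses apply to both corollaries below.

### B. Condensation and the diameter

Let $\mu_\sigma(\beta)$ solve $h=0$. This function is analytic at $\beta_c$. Put $\tau=\beta-\beta_c$ and $\rho_c=\partial_\mu g(\beta_c,\mu_c)$.

**Corollary 4.** *For small $\tau>0$ there are densities $\rho_\pm(\beta)$ such that*
$$\rho(\beta,\mu_\sigma\pm x)=\rho_\pm+O(\tau^{-7/4-\delta}x)\qquad\text{for }\tau^{23/8}\le x\le\tau^{15/8}. \tag{12}$$
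*They satisfy*
$$\tfrac12(\rho_+-\rho_-)=B\tau^{1/8}+O(\tau^{9/8}),\qquad B>0,$$
$$\tfrac12(\rho_++\rho_-)=\rho_c+A_0\,\tau\log\tfrac1\tau+A_1\tau+O\big(\tau^2\log\tfrac1\tau\big). \tag{13}$$
*The amplitude $A_0$ is analytic in $W$ and is not identically zero. Hence it is non-zero for Lebesgue-almost every $W$ with $\|W\|_\infty<w_*$.*

Eq. (12) determines $\rho_\pm$ to within $O(\tau^{9/8-\delta})$, which is smaller than every explicit term in (13). The density rises from $\rho_-$ to $\rho_+$, up to this error, within $\tau^{23/8}$ of an analytic curve. So the position of the transition contains no $\tau^2\log\tau$ term.

*Proof.* Evaluate all quantities at $(\beta,\mu_\sigma)$, where $t\asymp\tau$, and define
$$\rho_\pm=\partial_\mu g\pm m_0(t)\,\partial_\mu h+\partial_t\psi_0(0,t)\,\partial_\mu t .$$
Eq. (8) gives the two expansions. It also shows that $A_0$ is a positive multiple of $\partial_\mu t(\beta_c,\mu_c)$. Sec. V D shows that this derivative is not identically zero.

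By (9) and (11), for $0\le y\le2x$,
$$\psi(\beta,\mu_\sigma\pm y)=\psi(\beta,\mu_\sigma)\pm\rho_\pm y+O(\tau^{4-\delta}+\tau^{-7/4}x^2).$$
Since $\psi$ is convex in $\mu$, its derivatives at $y=x$ lie between the difference quotients on $[0,x]$ and $[x,2x]$. This gives (12). ∎

### C. Distribution of the particle number

Let $\Phi_L(z)=\log\langle\exp(zL^{-15/8}\sum_x\sigma_x)\rangle_L$ be the cumulant generating function of the critical Ising magnetisation.

**Corollary 5.** *There are constants $s,\rho_c'$ and $c,c'>0$ such that averages in the FG system at $(\beta_c,\mu_c)$ satisfy, uniformly for bounded real $z$,*
$$\log\big\langle e^{czL^{-15/8}(\mathcal N-\rho_cL^2)}\big\rangle_{\rm f}=\Phi_L(z)+O(L^{-7/8+\delta}),$$
$$\log\big\langle e^{c'zL^{-15/8}(\mathcal N-sE-\rho_c'L^2)}\big\rangle_{\rm f}=\Phi_L(z)+O(L^{-7/4}).$$

The first estimate bounds the error of neglecting field mixing, and excludes an $L^{-1/8}$ correction. The second concerns the mixed ordering variable of [3].

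*Proof.* The convex function $\log[Z_L(h,t)/Z_L(0,0)]$ is bounded above on the axis $t=0$ for $|h|\le CL^{-15/8}$. This follows from the Gaussian bound $\langle e^{h\sum\sigma}\rangle_L\le e^{h^2\langle(\sum\sigma)^2\rangle_L/2}$ [20], because (1) gives $\langle(\sum\sigma)^2\rangle_L\le CL^{15/4}$. On the axis $h=0$ it is bounded for $|t|\le CL^{-1-\delta}$, by Sec. V C. Convexity then makes it bounded and Lipschitz in the variables $(L^{15/8}h,L^{1+\delta}t)$, on bounded sets.

For the first estimate, shift $\mu$ by $czL^{-15/8}$ in (10), with $c=1/\partial_\mu h$. Then $h=zL^{-15/8}+O(L^{-15/4})$ and $t=O(L^{-15/8})$. The nonlinear part of $L^2g$ is $O(L^{-7/4})$.

For the second, shift $(\beta,\mu)$ along the direction $(s,1)$ for which $s\,\partial_\beta t+\partial_\mu t=0$. Now $t=O(L^{-15/4})$, and the largest error comes from $g$. ∎

## V. Error estimation and choice of scaling fields

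### A. Overview

We apply Proposition 2 repeatedly to both models, and choose the FG parameters so that the two sequences approach each other.

Take $\eta$ and $a$ small compared with $\delta$, and put $b=100a$. Choose $r_0\ge r_*$ large, and then $M$ large. Define
$$r_{j+1}=\lceil r_j^{1+a}\rceil,\qquad \lambda_j=r_{j+1}/r_j,\qquad \ell_j=Mr_j^{1+b},$$
$$D_j=\{(h,t)\in\mathbb C^2:|h|<\ell_j^{-15/8},\ |t|<\ell_j^{-1}\}.$$
Objects at level $j$ are analytic functions on $D_j$. We write $[\,\cdot\,]_j$ for the supremum of $|\cdot|_{r_j}$ over $D_j$.

Give the monomial $h^nt^{n'}$ the *degree* $15n/8+n'$. If a function contains only degrees $\ge d$, then restricting it from $D_i$ to $D_j$ reduces its supremum by the factor
$$(\ell_i/\ell_j)^d,\qquad i<j. \tag{14}$$
This is the Schwarz lemma for $z\mapsto f(z^{15}h,z^8t)$.

To start the iteration, take $u=(p',h',t')$ and set
$$\beta=4(J+t'),\qquad \mu=2h'-2\beta,\qquad H=p'+h'\sigma+t'\varepsilon-\beta W .$$
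Then
$$\log\big\langle e^{\sum_xH_x}\big\rangle_L=\log\frac{\Xi_L(\beta,\mu)}{Z_L(0,0)}-L^2g,\qquad g=\tfrac12(\mu+\beta)+\sqrt2\,t'-p'. \tag{15}$$
Expand $\prod_x[1+(e^{H_x}-1)]$, assign the factor at $x$ to $x+B_{r_0}$, and regroup as in Sec. II B. Apply $\mathsf E_{r_0}$ to the linear term. The average in (15) becomes $\mathcal Z(I_{r_0}u+k^{\rm in}(u,W))$, where $k^{\rm in}$ is analytic near zero and is $O(|u|^2+\|W\|_\infty)$.

### B. Convergence of the two sequences

*The CG sequence.* Start from $u=(0,h,t)$ and $W=0$. Call the iterates $u_j^0=(0,h,t)+\tilde u_j$ and $k_j^0$. Both $\tilde u_j$ and $k_j^0$ contain only degrees $\ge2$. We claim that
$$[\tilde u_j]_j+[k_j^0]_j\le r_j^{-b}. \tag{16}$$
This holds at $j=0$ if $M$ is large. Also $[(0,h,t)]_j\le2r_j^{-b}$. By (6) and (14), the left side at level $j+1$ is at most
$$\lambda_j^{-2(1+b)}\big(C\lambda_j^2r_j^{-b}+C\lambda_j^{30}r_j^{-2b}\big)\le r_{j+1}^{-b},$$
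which proves the claim.

On the ball of radius $5r_j^{-b}$, Cauchy's estimate bounds the Lipschitz constant of $N_j$ by $C\lambda_j^{30}r_j^{-b}\le\lambda_j^{-60}$.

*The FG sequence.* Write it as $(u_j^0+v_j,\ k_j^0+w_j)$. The equations are $v_{j+1}=v_j+\Pi_jw_j$ and
$$\begin{aligned}w_0&=k^{\rm in}(u_0^0+v_0,W)-k_0^0,\\ w_{j+1}&=A_jw_j+N_j(u_j^0+v_j,k_j^0+w_j)-N_j(u_j^0,k_j^0).\end{aligned} \tag{17}$$
The three components of $u$ have exponents $y=2,\frac{15}8,1$. Let $\mathcal P$ retain, in the component with exponent $y$, the monomials of degree less than $y+2$. We solve the equation for $v_j$ by
$$v_j=-\sum_{i\ge j}\mathcal P\Pi_iw_i+\sum_{i<j}(1-\mathcal P)\Pi_iw_i . \tag{18}$$
In particular, $v_0$ is a polynomial in $(h,t)$.

Put $\omega=2-\eta$ and $\|w\|_*=\sup_jr_j^\omega[w_j]_j$. By (6), the component of $\Pi_iw_i$ with exponent $y$ is at most $C\lambda_ir_i^{-y-\omega}\|w\|_*$ on $D_i$. We bound the two sums in (18) separately.

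- Degrees are multiples of $1/8$, so a retained monomial has $d\le y+15/8$. For $i\ge j$, Cauchy's estimate bounds its contribution to $r_j^\omega[v_j]_j$ by
$$C\lambda_i(r_i/r_j)^{(1+b)d-y-\omega}\|w\|_*\le C\lambda_j(r_i/r_j)^{-1/32}\|w\|_* .$$
- For $i<j$, Eq. (14) bounds the contribution of the remainder by $C\lambda_i(r_i/r_j)^\eta\|w\|_*$.

Summing over $i$ gives
$$[v_j]_j\le C\lambda_jr_j^{-\omega}\|w\|_* . \tag{19}$$

Regard the right side of (17) as a map on a small ball in $\|\cdot\|_*$. Its component $j+1$ has Lipschitz constant at most
$$\lambda_j^{\omega}\big(\lambda_j^{-2+\eta/2}+C\lambda_j^{-59}\big)\le\tfrac12 .$$
The same bound holds for component $0$ if $M^{-1}$, the radius of the ball and $W$ are small, because $\partial_uk^{\rm in}(0,0)=0$. The image of zero is $O(\|W\|_\infty)$. Hence there is a fixed point for small $W$. It is analytic in $W$, real for real data, and $O(\|W\|_\infty)$.

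### C. Error in the partition function

The FG parameters are the polynomials
$$(p',h',t')=(0,h,t)+v_0(h,t).$$
For small $W$, the map $(h,t)\mapsto(h',t')$ is locally invertible. Its inverse and (15) define $h,t,g$ as analytic functions of $(\beta,\mu)$ and $W$. The critical point is the image of $h=t=0$.

On a torus, the couplings $u_j$ equal their planar values as long as $10r_j\le L$, by the last assertion of Proposition 2. The bounds on $k_j^0$ and $w_j$ then follow by the same forward inductions.

For real $(h,t)\in D_0$, take the largest $j$ with $10r_j\le L$ and $(h,t)\in D_j$. (Bounded values of $L$ affect only the constant.) Then
$$r_j\ge c\min(L,\xi)^{1/[(1+a)(1+b)]}.$$
By (4), (7) and (19), the two values of $L^{-2}\log\mathcal Z$ differ by at most $C\lambda_jr_j^{-4+\eta}$. Together with (15), this proves Theorem 3. ∎

We record one further consequence. For the largest $j$ with $10r_j\le L$, we have $(L/r_j)^2r_j^{-b}\to0$. By (4), both weights $\mathcal W$ then tend uniformly to $1$. So for large $L$, both logarithms are bounded and analytic for complex $(h,t)\in D_j$ and small complex $W$, and (10) holds there. Taking $b<\delta$ gives the bound used in Corollary 5.

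### D. Field mixing is generic

Let $S_0=\sum_{y\sim0}\sigma_y$ and $V=S_0(e^{-2J\sigma_0S_0}-1)$, and take $W=-\zeta V/(4J)$. Flipping $\sigma_0$ in the sum over configurations gives
$$\Big\langle V\sum_x\sigma_x\Big\rangle_L=-2\langle\sigma_0S_0\rangle_L=-4\sqrt2-4\langle\varepsilon\rangle_L .$$
Apply $\partial_h\partial_\zeta$ to the complex form of (10), at $h=t=\zeta=0$. With dots for $\partial_\zeta$, Cauchy's estimate yields
$$-4\sqrt2+\partial_h\dot p'+\dot h'\sum_x\langle\sigma_0\sigma_x\rangle_L+(\partial_h\dot t'-4)\langle\varepsilon\rangle_L=o(1/L).$$
The sum diverges as $L\to\infty$, so $\dot h'=0$. Moreover, $L\langle\varepsilon\rangle_L$ has a non-zero limit [21]. Hence $\partial_h\dot t'=4$. For small $\zeta\ne0$ it follows that $\partial t'/\partial h\neq0$, and so $\partial_\mu t\ne0$.

## VI. Conclusion

For weak, finite-range, square-symmetric many-body forces on the square lattice, an analytic change of parameters removes the coarse-graining error near the critical point, to relative order $\min(L,\xi)^{-2+\delta}$. This is possible although the omitted energy is extensive. The forces generically mix the chemical potential into the thermal field. They do not produce pressure mixing, because the operators with the required dimension sum to zero over the lattice. There is no conflict with [8], where the volume differs from the number of lattice sites.

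We have not proved that the rise in density inside the window of Corollary 4 is a single discontinuity. The results also do not cover strong perturbations, continuum fluids, or the three-dimensional system of [1].

## Appendix A: Properties of the reference model

### 1. Known results

We use the following facts about the Ising model. The first four concern the critical point.

**(K1)** In the FK representation, crossing probabilities of rectangles of bounded aspect ratio stay away from 0 and 1, uniformly in the boundary conditions [22].

**(K2)** With plus boundary conditions on $B_R$, the magnetisation at the origin has order $R^{-1/8}$. In the plane, $\langle\sigma_0\sigma_y\rangle\sim c|y|^{-1/4}$ with $c>0$ [23]. The first statement and monotonicity give the first part of (1).

**(K3)** Two bond variables at separation $y$ have covariance $c|y|^{-2}+O(|y|^{-3})$, where $c>0$ is independent of their orientations. This is the free-fermion Wick formula [10,24], combined with the expansion of the lattice Green function.

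**(K4)** On a cylinder of circumference $n$ with $\sinh2J_1\sinh2J_2=1$, the pressure is [25]
$$\tfrac12\log(2\sinh2J_2)+\frac1n\sum_{l=0}^{n-1}\operatorname{arsinh}\Big(\sinh2J_1\,\sin\frac{\pi(l+1/2)}n\Big).$$

**(K5)** In any finite ferromagnet with arbitrary external fields, possibly infinite, the covariance of two spins is at most their zero-field correlation [26, Corollary 1.3].

Put $\theta=\sigma_0(\sigma_{e_1}+\sigma_{-e_1}-\sigma_{e_2}-\sigma_{-e_2})$. Differentiating (K4) along the critical line at $J_1=J_2$ gives $\frac12\langle\theta\rangle_{\rm cyl}$. The derivative is a constant plus a midpoint sum, for a smooth function with different slopes at its two endpoints. Its limit is zero by rotation symmetry. The Euler–Maclaurin formula therefore gives
$$|\langle\theta\rangle_{\rm cyl}|\asymp n^{-2}. \tag{A1}$$

### 2. Comparison with a transfer matrix

Let $Z(\alpha,\alpha')$ be the partition function of a rectangle with configurations $\alpha,\alpha'$ on two opposite sides. Other spins may be pinned. Then
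$$Z(\alpha,\alpha')\asymp Z(\alpha,-)Z(-,\alpha')/Z(-,-), \tag{A2}$$
with constants that depend only on the aspect ratio. A general comparison of this type appears in [27]; here is a short proof.

By the FKG lattice condition, the logarithm of the ratio of the two sides lies between $0$ and its value $v$ at $\alpha=\alpha'=+$. Contract each side to one spin, and apply fields that make both spins unbiased. Their covariance is then $\tanh(v/4)$. By (K5) and (K1), it is at most $1-c$.

Fix a large integer $\kappa$. Consider the rectangle $[-\kappa s,\kappa s]\times[-s,s]$ with free vertical sides. Let $T$ be the symmetric row transfer matrix, normalised to have largest eigenvalue 1, with positive unit eigenvector $\Omega$. By (A2) and $T\Omega=\Omega$,
$$T^n(\alpha,\alpha')\asymp_\kappa\Omega(\alpha)\Omega(\alpha'),\qquad n\ge s/4. \tag{A3}$$

Let $X_F$ be the matrix obtained by inserting $F$ into the sum over configurations that defines $T^{2s}$. Matrices carry the Hilbert–Schmidt norm. For $F$ supported in $B_s$,
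$$\|X_F\|\le C_\kappa\|F\|_s,\qquad \|F\|_{\kappa s}\le Ce^{-c\kappa}\|F\|_s+C_\kappa\|X_F\|. \tag{A4}$$

The first inequality follows entrywise from (A3). For the second, fix all boundary spins of $[-\kappa s,\kappa s]\times[-2s,2s]$, with rows $\alpha,\alpha'$ at the top and bottom. Move inwards from the vertical sides in steps of $s$ columns. By (A2), two choices of side conditions can be coupled at each step with probability at least $c$. Hence freeing the vertical sides changes the expectation of $\mathsf E_sF$ by at most $Ce^{-c\kappa}\|F\|_s$. With free sides that expectation is
$$(T^sX_FT^s)(\alpha,\alpha')/T^{4s}(\alpha,\alpha').$$
By Cauchy–Schwarz and (A3), its modulus is at most $C_\kappa\|X_F\|$.

For large $\kappa$, (A4) and (K2) imply $\|X_\sigma\|\ge c_\kappa s^{-1/8}$.

## Appendix B: Counting operators of dimension below four

An observable has parity $\nu=0$ or $1$ if it is even or odd under spin reversal. Constants in this appendix may depend on $\kappa$.

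**Lemma 6.** *For large $s$ there are spaces of matrices $\mathcal V_0,\mathcal V_1$, of dimensions at most 5 and 3, with the following property. Let $F$ be real, of parity $\nu$, invariant under both axis reflections, and supported in $B_r$, where $C\le r\le s$. If $\nu=1$, assume also that $r\ge s^{0.95}$. Then*
$$\operatorname{dist}(X_F,\mathcal V_\nu)\le C(\log r)^{12}(r/s)^4\|F\|_\infty . \tag{B1}$$
*Moreover, $X_1\in\mathcal V_0$ and $\operatorname{dist}(X_\varepsilon,\mathbb RX_1)\le C/s$.*

### 1. Fermionic description

We use the fermions of [25]. Let $\hat x_j,\hat z_j$ be Pauli matrices, and put
$$c_j=\Big(\prod_{i<j}\hat x_i\Big)\hat z_j,\qquad d_j=c_j\hat x_j,\qquad \gamma(\phi)=\sum_j(\operatorname{Re}\phi_j)\,c_j+(\operatorname{Im}\phi_j)\,d_j .$$
Then
$$\{\gamma(\phi),\gamma(\phi')\}=2\operatorname{Re}\sum_j\phi_j\phi_j',\qquad \gamma(\phi)^{\sf T}=\gamma(\bar\phi).$$
In particular, the operator norm of $\gamma(\phi)$ is at most $\sqrt2|\phi|_2$.

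We have $T\propto V_1^{1/2}V_2V_1^{1/2}$, where $V_1=\exp(J\sum d_jc_{j+1})$ and $V_2=\exp(J\sum c_jd_j)$. Hence $T\gamma(\phi)=\gamma(\mathsf M\phi)T$, for a real-linear map $\mathsf M=M_1^{1/2}M_2M_1^{1/2}$ of finite range. Away from the sides, acting on real and imaginary parts,
$$M_1=\begin{pmatrix}\sqrt2&\mathsf S^{-1}\\ \mathsf S&\sqrt2\end{pmatrix},\qquad M_2=\begin{pmatrix}\sqrt2&-1\\-1&\sqrt2\end{pmatrix},\qquad (\mathsf S\phi)_j=\phi_{j+1}.$$
Multiplying these matrices gives
$$\mathsf M+\mathsf M^{-1}=4-\mathsf S-\mathsf S^{-1},\qquad \mathsf M(\alpha+\alpha'j)=\alpha+\alpha'(j+\mathrm i)\quad(\alpha,\alpha'\in\mathbb C). \tag{B2}$$
Also $\hat z_0\gamma(\phi)=\gamma(\Sigma\phi)\hat z_0$, where $\Sigma$ reverses the signs of $\operatorname{Im}\phi_0$ and of all $\phi_j$ with $j\ge1$.

Let $\mathcal F$ be the real space of sequences $(f_y)_{|y|\le s}$ with $f_{y+1}=\mathsf Mf_y$, except that $f_1=\mathsf M\Sigma^\nu f_0$. Regard $f$ as a function of $z=j+\mathrm iy$. By (B2), it is discrete harmonic in the bulk. For $\nu=1$ this holds outside a bounded neighbourhood of $0$, with a change of sign across the positive real axis. Set
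$$\|f\|^2=2|f_s|_2^2+2|f_{-s}|_2^2 .$$

With $P=\prod_j\hat x_j$, define two maps on matrices:
$$\Theta X=(-1)^\nu PXP,\qquad D_fX=\gamma(f_s)X-(\Theta X)\gamma(f_{-s}).$$
The two terms of $D_f$ anticommute, and $\operatorname{Re}\sum_jf_yg_y$ is independent of $y$. It follows that
$$\{D_f,D_g\}=0,\qquad \{D_f,D_g^*\}=(f,g).$$
The space of real matrices has dimension $2^{\dim\mathcal F}$, so it is the Fock space over $\mathcal F$. Its vacuum is proportional to $X_{\sigma^\nu}$, which every $D_f$ annihilates. Since $\Theta X_F=X_F$, only even particle numbers occur in $X_F$.

### 2. Size of the modes near the origin

Let $\|f\|=1$. Insert $\gamma(\bar f_y)$ at row $y$ of $X_{\sigma^\nu}$ and apply $D_f$. The result is $\pm2|f_y|_2^2X_{\sigma^\nu}$. The matrix with the insertion has norm at most $C|f_y|_2(1+|y|)^{-\nu/8}$. This uses (A3), after replacing $\sigma$ by $\mathsf E_{|y|}\sigma$ when $y\ne0$. Hence
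$$|f_y|_2\le C\big(s/(1+|y|)\big)^{\nu/8}.$$
For $|z|\le2s/3$, the mean value inequality then gives
$$|f(z)|\le Cs^{-1/2}\quad(\nu=0),\qquad |f(z)|\le Cs^{1/8}(1+|z|)^{-5/8}\quad(\nu=1). \tag{B3}$$

We construct subspaces $\mathcal F=\mathcal F_0\supset\dots\supset\mathcal F_{3+\nu}$ such that unit vectors of $\mathcal F_n$ satisfy
$$|f(z)|\le C|z|^{-1/2}(|z|/s)^{e_n},\qquad e_n=n+\tfrac12(1-\nu). \tag{B4}$$
The range is $1\le|z|\le s/4$ for $\nu=0$, and $s^{0.95}\le|z|\le s/4$ for $\nu=1$.

*Even case.* Put
$$\alpha_0=f(0),\qquad \alpha_1=f(1)-f(-1),\qquad \alpha_2=f(1)+f(-1)-2f(0),$$
and let $\mathcal F_n$ be the common kernel of $\alpha_0,\dots,\alpha_{n-1}$. By harmonicity, differences of order $n$ are $O(s^{-1/2-n})$. On $\mathcal F_n$, the lower horizontal differences near $0$ obey the same bound. So do the vertical and mixed ones, because $\mathsf M-1$ has finite range and annihilates constants. Summing differences gives (B4).

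*Odd case.* Interpolate $f$ bilinearly, cut it off near $0$, and put $G=z^{1/2}f$ with $0<\arg z\le2\pi$. This function is single-valued. By (B2), $\bar\partial f$ is bounded by second differences of $f$. Harmonicity and (B3) therefore give
$$|\bar\partial G|\le Cs^{1/8}(1+|z|)^{-17/8}.$$
The Cauchy–Pompeiu formula on $|z|\le s/2$ yields
$$G(z)=\sum_{n\ge0}\alpha_n(f)(z/s)^n+O(s^{-3/4}),\qquad s^{0.95}\le|z|\le s/4. \tag{B5}$$
The $\alpha_n$ come from the boundary integral. They are real-linear in $f$, and $|\alpha_n|\le C2^n$.

Only one real component of $\alpha_0$ is significant. To see this, take a smooth cutoff $\chi$ at scale $s$, equal to 1 on $|z|\le s/8$ and supported in $|z|<s/4$. Define the defect
$$f^\chi_{y+1}=(\chi f)_{y+1}-\mathsf M(\chi f)_y, \tag{B6}$$
with $\Sigma^\nu$ included at $y=0$. Since $\mathsf M$ and $\Sigma$ preserve $\operatorname{Re}\sum\phi\phi'$, the sum $\operatorname{Re}\sum_zf^\chi f$ telescopes to zero. By (B2), $f^\chi=-2\mathrm if\bar\partial\chi+O(s^{-5/2})$ on its support. Inserting (B5) and taking the residue of $G^2/z$ gives
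$$\operatorname{Re}\alpha_0\cdot\operatorname{Im}\alpha_0=O(s^{-3/4})$$
for every unit $f$. Hence one of these two linear functionals has norm $O(s^{-3/8})$.

Let $\mathcal F_1$ be the kernel of the other functional. For $n\ge1$, let $\mathcal F_{n+1}=\mathcal F_n\cap\ker\alpha_n$. Then (B4) follows from (B5), because $s^{-3/8}\le(|z|/s)^4$ in the stated range.

In both cases, let $E_n$ be the orthogonal complement of $\mathcal F_{n+1}$ in $\mathcal F_n$, and let $E_{3+\nu}=\mathcal F_{3+\nu}$. We say that $E_n$ has *level* $e_n$. Each block except the last has dimension at most 2. For $\nu=1$, the block $E_0$ has dimension at most 1.

### 3. Occupation of the modes

Assume $\|F\|_\infty\le1$, and put $\varrho=r\log^2r$. We may assume $1000\varrho\le s$, since otherwise (B1) follows from (A4). Let $k\le4$, and let $f_i$ run over an orthonormal basis of $E_{n_i}$. We claim that
$$\Big(\sum_{f_1,\dots,f_k}\|D_{f_k}\cdots D_{f_1}X_F\|^2\Big)^{1/2}\le C(\varrho/r)^{k/2}(\varrho/s)^{e_{n_1}+\dots+e_{n_k}}. \tag{B7}$$

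Write $F=\sigma^\nu\hat F$, where $\hat F$ is a function of the bond variables in $B_r$. Extend $\hat F$ by zero to inconsistent bond patterns, so that $|\hat F|\le1$. In the transfer matrix product, a bond variable is represented by $d_jc_{j+1}$ or by a function of $c_jd_j$. These commute with $\gamma(\phi)$ whenever $\phi$ vanishes near the bond.

Let $\Psi(z_1,\dots,z_k)$ be the product $X_F$ with one operator $c_j$ or $d_j$ inserted at each point $z_i$. Include the sign of the permutation that orders these operators by height. By (B2), $\Psi$ is discrete harmonic in each $z_i$, away from $B_r$, the other points and the boundary. For $\nu=1$ it changes sign across the cut.

Consider the annuli $\mathcal A_i=\{3^i\varrho\le|z|\le2\cdot3^i\varrho\}$. We bound $\Psi$ in three steps.

1. For all positions, $\|\Psi\|\le C$. Indeed, $c_j$ and $d_j$ are signed permutation matrices. Take absolute values entrywise, and use $|\hat F|\le1$ and (A3).

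2. Suppose each $z_i$ is within $\varrho$ of $\mathcal A_i$ and has $|\operatorname{Im}z_i|\ge3r$. In each variable, write $\Psi$ as an average over a box of radius $r$, with weights $O(r^{-2})$. Each of the $O(r)$ rows of that box contributes an operator $\gamma(\phi)$ with $|\phi|_2\le Cr^{-3/2}$. These rows avoid the block of the product that contains $F$, and that block has operator norm at most 1. Hence $\|\Psi\|\le Cr^{-k/2}$.

3. For $z_i\in\mathcal A_i$, remove the restriction on $\operatorname{Im}z_i$, one variable at a time. Use the Poisson formula in the rectangle $|\operatorname{Re}(z-z_i)|\le\varrho/10$, $|\operatorname{Im}z|\le3r$. Its long sides have already been treated. Its short sides have harmonic measure $O(e^{-c\log^2r})$, and step 1 applies there.

Thus $\|\Psi\|\le Cr^{-k/2}$ on $\prod_i\mathcal A_i$.

Choose $\chi_i$ to rise smoothly from 0 to 1 across the middle of $\mathcal A_i$. Move $\gamma(\chi_if_i)$ through the product from bottom to top, successively for $i=1,\dots,k$. At each stage, $\chi_i$ vanishes near $B_r$ and near all earlier insertions. This expresses $D_{f_k}\cdots D_{f_1}X_F$ as a signed sum of the matrices $\Psi$, weighted by products of real or imaginary parts of the defects $f_i^{\chi_i}(z_i)$, defined as in (B6).

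Each defect is supported on $O(\varrho^2)$ points of $\mathcal A_i$. Its value at a point is linear in $f_i$, so (B4) gives
$$\Big(\sum_{f_i}|f_i^{\chi_i}(z)|^2\Big)^{1/2}\le C\varrho^{-3/2}(\varrho/s)^{e_{n_i}}.$$
Minkowski's inequality now proves (B7).

The left side of (B7) bounds the component of $X_F$ on Fock states that contain $k$ distinct modes from the given blocks. Any four distinct modes have total level at least 4: the lowest possibilities are $\frac12+\frac12+\frac32+\frac32$ and $0+1+1+2$. So, up to the error in (B1), $X_F$ consists of the vacuum and two-particle states of total level below 4.

For $\nu=0$, any two modes have total level at least 1. Taking $r$ fixed gives the assertion about $X_\varepsilon$.

### 4. Symmetry

Vertical reflection acts on matrices by transposition. Rotation by $\pi$ acts by $\mathcal RX=UX^{\sf T}U$, where $U$ reverses the order of the sites. The definitions give $Uc_jU=-Pd_{-j}$ and $Ud_jU=-Pc_{-j}$. For $\Theta X=X$, substitution into the definition of $D_f$ then yields
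$$(D_fD_gX)^{\sf T}=-D_{f^\flat}D_{g^\flat}X^{\sf T},\qquad \mathcal R(D_fD_gX)=D_{f^\sharp}D_{g^\sharp}\mathcal RX .$$
Here $f^\flat(z)=\overline{f(\bar z)}$ off the real axis. Also $f^\sharp(z)=-\mathrm if(-z)$ in the upper half-plane, with an extra factor $(-1)^\nu$ in the lower half-plane.

Both maps are isometries of $\mathcal F$. They act on the coefficients as follows, so they preserve every $E_n$.

| | $\alpha_n(f^\flat)$ | $\alpha_n(f^\sharp)$ |
|---|---|---|
| $\nu=0$ | $\bar\alpha_n$ | $-\mathrm i(-1)^n\alpha_n$ |
| $\nu=1$ | $-\bar\alpha_n$ | $-(-1)^n\alpha_n$ |

The two-particle part of $X_F$ is described by the alternating form $(f,g)\mapsto(X_{\sigma^\nu},D_fD_gX_F)$. This form is invariant under $\sharp$ and changes sign under $\flat$.

- For $\nu=0$, the pairs $(n,n')$ of total level below 4 are $(0,0),(0,1),(0,2),(1,1)$. On each pair the form is a multiple of $\operatorname{Im}[\alpha_n(f)\overline{\alpha_{n'}(g)}]$ if $n+n'$ is even, and of $\operatorname{Im}[\alpha_n(f)\alpha_{n'}(g)]$ otherwise. This leaves at most four dimensions.
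- For $\nu=1$, invariance under $\sharp$ requires $n+n'$ to be even, which leaves $(0,2)$ and $(1,1)$. The first contributes at most one dimension, by $\flat$ and $\dim E_0\le1$. The second contributes at most one, because the form is alternating.

Adding the vacuum in each case proves Lemma 6. ∎

## Appendix C: The expansion of a local observable

### 1. Two estimates

By Lemma 6 there is a constant $p$ with $\|X_{\varepsilon-p}\|\le C_\kappa/s$. Since $\langle\varepsilon\rangle=0$, we have $|p|\le\|\varepsilon-p\|_{\kappa s}$. For large $\kappa$, Eq. (A4) then gives
$$\|\varepsilon\|_{\kappa s}\le Ce^{-c\kappa}\|\varepsilon\|_s+C_\kappa/s .$$
Iteration proves the second part of (1).

Let $\mathcal U$ be the eight-dimensional real space of observables
$$O=p+h\sigma+t\varepsilon+q\theta+\sum_{i=1,2}\nabla_i^2(h_i\sigma+t_i\varepsilon).$$
For large $s$ and small $m/s$, we claim that
$$|p|+s^{-1/8}\Big(|h|+\frac{m^2}{s^2}\sum_i|h_i|\Big)+s^{-1}\Big(|t|+\frac{m^2}{s^2}\sum_i|t_i|\Big)+s^{-2}|q|\le C\|O\|_s . \tag{C1}$$

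First, $p=\langle O\rangle$. Next, subtract from $O$ its quarter-turn, and average on a cylinder of circumference $3s$. The differences have mean zero, so (A1) bounds $q$.

For $3s\le|y|\le4s$, the Markov property gives $|\langle O\sigma_y\rangle|\le Cs^{-1/8}\|O\|_s$. Average against a smooth function of $y/s$ supported in this annulus, and move the differences onto that function. By (K2), the result is $cs^{-1/4}$ times the pairing of the test function with
$$\Big(h+\frac{m^2}{s^2}\sum_ih_i\partial_i^2\Big)|y|^{-1/4},$$
up to an error that is small relative to these three coefficients. The functions $|y|^{-1/4}$, $\partial_1^2|y|^{-1/4}$ and $\partial_2^2|y|^{-1/4}$ are linearly independent on the annulus. So three fixed test functions bound $h,h_1,h_2$.

The same argument with $\varepsilon_y$ and (K3) bounds $t,t_1,t_2$. The additional term $q\langle\theta\varepsilon_y\rangle=O(|q|s^{-3})$ has already been controlled. This proves (C1).

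### 2. Proof of Proposition 1

It suffices to treat real $F$ with $\|F\|_\infty\le1$. Put $\mathcal V=\mathcal V_0+\mathcal V_1$, which has dimension at most 8. For $r\le s\le R$, Lemma 6 applied to the even and odd parts of $F$ gives
$$\operatorname{dist}(X_F,\mathcal V)\le C_\kappa(\log R)^{12}(r/s)^4. \tag{C2}$$

Now take $O\in\mathcal U$. Replace its $\sigma$ and $\varepsilon$ terms by their conditional expectations $\mathsf E_{3m}$, which leaves $X_O$ unchanged. By (1), these are bounded by $Cm^{-1/8}$ and $Cm^{-1}$ times their coefficients. Apply Lemma 6 to them with radius $3m$, and to $\theta$ with a fixed radius. With (C1), this gives
$$\operatorname{dist}(X_O,\mathcal V)\le C_\kappa(\log R)^{12}\,\frac ms\,\|O\|_s,\qquad \frac ms\le(r/R)^5 . \tag{C3}$$

Call $s$ *good* if $\|O\|_s\le e^{\sqrt\kappa}\|O\|_{\kappa s}$ for all $O\in\mathcal U$. At a good scale, (A4) implies $\|O\|_s\le C_\kappa\|X_O\|$. So the matrices $X_O$ form an eight-dimensional space, and by (C3) its unit vectors are close to $\mathcal V$. Since $\dim\mathcal V\le8$, the unit vectors of $\mathcal V$ are equally close to this space. By (C2), there is therefore $O\in\mathcal U$ with
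$$\|X_{F-O}\|\le C_\kappa(\log R)^{12}(r/s)^4 .$$

Let $d(s)=\min_{O'\in\mathcal U}\|F-O'\|_s$. Comparing $O$ with a minimiser, and using that $s$ is good,
$$\|F-O\|_s\le d(s)+e^{\sqrt\kappa}\big(d(s)+\|F-O\|_{\kappa s}\big).$$
Insert this into (A4) and absorb the last term. For large $\kappa$ we obtain
$$d(\kappa s)\le e^{-\sqrt\kappa}d(s)+C_\kappa(\log R)^{12}(r/s)^4 . \tag{C4}$$
At other scales we use only $d(\kappa s)\le d(s)$.

Put $n=\lceil60\log R/\sqrt\kappa\rceil$, and consider the scales $s_i=\kappa^i\lfloor R/\kappa^n\rfloor$ for $0\le i<n$. Fix $\kappa$ so large that $\kappa^n\le R^{\eta/10}$ for large $R$. Then all these scales lie in $[r,R]$.

The unit balls of $\|\cdot\|_s$ in $\mathcal U$ increase with $s$. By (C1), their volume increases by a total factor of at most $CR^{24}$. At a scale that is not good, the volume increases by a factor of at least $ce^{\sqrt\kappa}$. Hence at most $50\log R/\sqrt\kappa$ of the scales are not good. Iterating (C4) over the others gives
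$$d(R)\le R^{-10}+C_\kappa(\log R)^{12}R^{2\eta/5}(r/R)^4 .$$

Since $F$ is symmetric, we may average the approximating observable over quarter-turns. It then lies in the span of $1,\sigma,\varepsilon,\Delta\sigma,\Delta\varepsilon$. By Auerbach's lemma and the Hahn–Banach theorem, there is a linear projection onto this span with norm at most 5 for $\|\cdot\|_R$. Let $O_F$ be the image of $F$. Then $\|F-O_F\|_R\le6d(R)$, which gives (2), and (C1) gives (3). ∎

## References

1. H. Kobayashi, P. B. Rohrbach, R. Scheichl, N. B. Wilding and R. L. Jack, J. Chem. Phys. **151**, 144108 (2019); arXiv:1907.07912.
2. J. J. Rehr and N. D. Mermin, Phys. Rev. A **8**, 472 (1973).
3. A. D. Bruce and N. B. Wilding, Phys. Rev. Lett. **68**, 193 (1992).
4. M. E. Fisher and G. Orkoulas, Phys. Rev. Lett. **85**, 696 (2000); Y. C. Kim, M. E. Fisher and G. Orkoulas, Phys. Rev. E **67**, 061506 (2003).
5. C. N. Yang and C. P. Yang, Phys. Rev. Lett. **13**, 303 (1964).
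6. Y. C. Kim and M. E. Fisher, J. Phys. Chem. B **108**, 6750 (2004).
7. B. Widom and J. S. Rowlinson, J. Chem. Phys. **52**, 1670 (1970); N. D. Mermin, Phys. Rev. Lett. **26**, 169 (1971).
8. C. A. Cerdeiriña, G. Orkoulas and M. E. Fisher, Phys. Rev. Lett. **116**, 040601 (2016).
9. R. L. C. Vink and H. H. Wensink, Phys. Rev. E **74**, 010102 (2006).
10. A. Giuliani, R. L. Greenblatt and V. Mastropietro, J. Math. Phys. **53**, 095214 (2012).
11. OpenAI, "Conformal universality of bulk Ising correlations under weak interactions," preprint, github.com/openai/math (2026).
12. M. Caselle, M. Hasenbusch, A. Pelissetto and E. Vicari, J. Phys. A **35**, 4861 (2002).
13. OpenAI, "Quenched SLE₃ limits for general weak random-bond Ising models," preprint, github.com/openai/math (2026), and the companion papers cited there.
14. D. Brydges and H.-T. Yau, Commun. Math. Phys. **129**, 351 (1990).
15. F. J. Wegner, Phys. Rev. B **5**, 4529 (1972).
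16. R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).
17. D. Frenkel and A. A. Louis, Phys. Rev. Lett. **68**, 3363 (1992).
18. L. Onsager, Phys. Rev. **65**, 117 (1944); C. N. Yang, Phys. Rev. **85**, 808 (1952); T. T. Wu, B. M. McCoy, C. A. Tracy and E. Barouch, Phys. Rev. B **13**, 316 (1976).
19. R. B. Griffiths, C. A. Hurst and S. Sherman, J. Math. Phys. **11**, 790 (1970).
20. C. M. Newman, Commun. Math. Phys. **41**, 1 (1975).
21. A. E. Ferdinand and M. E. Fisher, Phys. Rev. **185**, 832 (1969).
22. H. Duminil-Copin, C. Hongler and P. Nolin, Commun. Pure Appl. Math. **64**, 1165 (2011).
23. D. Chelkak, C. Hongler and K. Izyurov, Ann. Math. **181**, 1087 (2015).
24. R. Hecht, Phys. Rev. **158**, 557 (1967).
25. B. Kaufman, Phys. Rev. **76**, 1232 (1949).
26. J. Ding, J. Song and R. Sun, Probab. Theory Relat. Fields **186**, 477 (2023).
27. OpenAI, "Buffered comparison and stopping-band resolution in critical Ising," preprint, github.com/openai/math (2026).
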